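# When Are Small Beliefs Sound? A Sharp Threshold for Iterative Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Mateescu proved that a belief which iterative belief propagation (IBP) sets to zero is a true zero of the posterior. This paper determines how far the threshold zero can be raised. From the zero pattern of a network we compute, in polynomial time, a *repair depth* $\ell\in\{0,1,\dots,\infty\}$ for every value. Over the networks built from the same hard constraints, with degree $\Delta$ and interaction strength $\Lambda$, the largest sound threshold after $t$ iterations is $\exp(-\Theta(\Lambda)\,\Theta(\Delta)^{\min(t,\ell)})$, provided that $\Delta$ and $\Lambda/\log\Delta$ are large enough. Below it the posterior is zero. Above it the posterior can exceed $0.99$, even at arbitrarily large girth. Consequently, zeros reached in the limit are always sound if and only if $\ell$ is finite. When all depths are finite, the correspondence with arc-consistency also survives $\epsilon$ noise, for every arc-minimal join-graph, uniformly in the network size and the number of iterations.

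## 1 INTRODUCTION AND MOTIVATION

This paper extends the soundness of zero beliefs to small beliefs, and shows that the extension is the best possible up to constants. The tool is a propagation algorithm that runs on the square of the constraint network and adds values instead of removing them.

Belief propagation [Pearl1988] is exact on poly-trees and is widely iterated on networks with loops. One of its few guarantees for arbitrary networks is due to [Dechter and Mateescu2003]. The zeros generated by IBP, and by iterative join-graph propagation (IJGP), are those generated by arc-consistency, so they converge and are sound. The same paper hypothesizes that $\epsilon$ small beliefs are reliable when the constraints are easy for arc-consistency. It also gives a network in which a belief tends to zero while the posterior is one. The later accounts [Dechter et al.2010, Mateescu et al.2010] pursue the question through examples and experiments.

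Message bounds are known for strictly positive potentials [Ihler et al.2005, Ihler2007], and some sufficient conditions for convergence allow zeros [Mooij and Kappen2007]. We know of no earlier characterization of the hard constraints under which small beliefs are sound.

We prove three results. Theorem 4.1 gives an explicit positive threshold, for every network and every value, below which a belief is a true zero. Theorem 4.2 gives a matching counterexample for every set of hard constraints and every value. Theorem 4.3 shows that when all depths are finite, the theorem of Dechter and Mateescu remains true with "zero" replaced by "$O(\epsilon)$".

The closest combinatorial work concerns dismantlable structures [Brightwell and Winkler2000, Larose et al.2007, Briceño et al.2019]. We take from it the use of the square, and our Lemma 2 is a version of its connection between dismantling and mixing. Our propagation rule is a set-valued form of whitening (see [Braunstein et al.2016]), and our repairs are rearrangements in the sense of [Semerjian2008]. We also use computation trees [Weiss2000, Tatikonda and Jordan2002], Peierls' counting argument, and the doubly exponential decay familiar from iterative decoding [Gallager1963]. The contribution is the sharp threshold, the resulting dichotomy, and the guarantee under noise.

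Section 2 fixes notation and section 3 describes the algorithms and their unwrapped networks. Section 4 defines the repair depth, proves the theorems and classifies some familiar constraints. Section 5 concludes.

## 2 PRELIMINARIES AND BACKGROUND

**Networks.** Instantiating the evidence $e$ in a Bayesian network, and dropping constant factors, leaves a list of nonnegative functions of the unobserved variables. We call any such list a *network* $\mathcal N$. An assignment $y$ has weight $w(y)=\prod_f f(y)$, and is a *solution* if $w(y)>0$. We always assume that a solution exists. The distribution $P$ proportional to $w$ is the posterior given $e$. The *flat network* replaces each function by the relation on which it is positive.

Throughout, domains have between $2$ and $q$ values, and scopes have at most $k$ variables, where $k\ge2$. Two variables are adjacent if they share a function, and distances refer to this adjacency. The *factor graph* joins each function to its variables.

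**Degree and strength.** The *degree* of a network is the largest number of functions containing one variable. The *range* of a function is the natural logarithm of the ratio between its largest entry and its smallest positive entry. The *strength* of a network is the largest, over all variables $X$, of the sum of the ranges of the functions containing $X$. We use $\Delta\ge1$ and $\Lambda$ for upper bounds on degree and strength. At most $2(k\Delta)^h$ variables lie within distance $h$ of a given variable. The ranges of the functions meeting a set $B$ of variables sum to at most $\Lambda|B|$.

**DEFINITION 2.1 (template, type)** *A template $\mathcal T$ is a finite constraint network whose scopes may repeat a variable. Its variables are called sorts. A network has type $\mathcal T$ if each of its variables is given a sort with the same domain, so that every function is either strictly positive or flattens to the relation of a constraint of $\mathcal T$, with matching sorts in each position.*

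Every network has the type of its own flat network, so the definition excludes no network. A template with a single sort is a constraint language, such as a set of clauses or parity checks.

**Two counting facts.** Let $E,E'$ be sets of assignments. Suppose that a map $y\mapsto y'$ from $E$ to $E'$ changes only the variables in a fixed set $B$, and satisfies $w(y)\le\gamma\,w(y')$. The map is at most $q^{|B|}$-to-one, so

$$P(E)\le \gamma\,q^{|B|}\,P(E').\tag{1}$$

Also, in a graph of degree at most $G\ge1$, a vertex lies in at most $G^{2(s-1)}$ connected sets of size $s$. Indeed, each such set is the set visited by a walk of length $2(s-1)$ around a spanning tree.

## 3 BELIEF PROPAGATION AND UNWRAPPED NETWORKS

A *join-graph* distributes the functions among its nodes. Each node $u$ has a set of variables $\chi(u)$ containing the scopes of its functions. Each arc $uv$ has a nonempty label $l_{uv}\subseteq\chi(u)\cap\chi(v)$. Our join-graphs are *arc-minimal*: for each variable, the nodes and arcs containing it form a tree. Let $f_u$ be the product of the functions at $u$. IJGP starts from constant messages and applies, in any schedule, the updates

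$$\mu_u^v\leftarrow\sum_{\chi(u)\setminus l_{uv}} f_u\prod_{v'\in ne(u)\setminus\{v\}}\mu_{v'}^u .$$

The belief $Bel$ at $u$ is the normalized product of $f_u$ and all incoming messages. Distributed relational arc-consistency (DR-AC) is the same recursion on the flat network, with join and projection in place of product and sum. It *retains* a tuple at $u$ if the tuple extends to a member of the join of the relations and incoming messages at $u$. Otherwise it has *removed* the tuple. We always compare the two algorithms at the same step of the same schedule.

A join-graph is *elementary* if its labels are singletons and each node consists either of one function with its scope, or of one variable with no function. By IBP we mean propagation on an elementary join-graph. This includes the factor graph. It also includes Pearl's algorithm, whose nodes are the conditional probability tables and whose arcs join parents to children.

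A belief has a *computation tree*. Its root is a copy of $u$. Each incoming message that has been updated contributes a child, which is a copy of the sender. The children of that copy come in the same way from the messages used in the update, and so on. Give each tree node fresh copies of its variables and functions, and identify variables along tree arcs according to the labels. The result is the *unwrapped network* $\mathcal U$.

**Proposition 1** *(a) The belief at $u$ is the marginal of $\mathcal U$ at the root. DR-AC retains a tuple iff it extends to a solution of $\mathcal U$. Every solution of $\mathcal N$ lifts to a solution of $\mathcal U$.*

*(b) $\mathcal U$ inherits the type of $\mathcal N$ and the bounds $\Delta$ and $\Lambda$.*

*(c) For an elementary join-graph, the factor graph of $\mathcal U$ is a tree.*

**Proof.** (a) By induction on the updates, a message is, up to a positive constant, the product of the functions in its subtree summed over all variables except its label. The same induction applies to joins and projections. A solution lifts by giving every copy of a variable the value of the original.

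(b) The tree nodes containing one copy of $X$ form a subtree. It maps into the tree of $X$ in the join-graph, and distinct neighbors of a node have distinct images. Such a map between trees is injective. Hence the copy of $X$ lies in at most one copy of each function containing $X$.

(c) Each tree node contributes a star or a single variable, attached to its parent's part at exactly one variable. □

Part (a) is the theorem of Dechter and Mateescu in the form we need. The *radius* of an IBP belief in $X$ is the largest distance in $\mathcal U$ from the root copy of $X$. On the factor graph, an *iteration* lets all variable nodes send and then all function nodes. After $t$ iterations, the beliefs at variable nodes have radius at most $t$.

**Two-layer networks.** A network with a designated positive unary function on each variable can be written as a Bayesian network [Pearl1988]. The designated functions, normalized, become the priors of root variables. Every other function $f$ becomes a binary child of its scope, observed to be $1$, with likelihood $f/\max f$. An iteration of Pearl's algorithm, in topological order and back, lets the roots send and then the children. After $t$ iterations the beliefs $Bel_t$ at the roots again have radius at most $t$.

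## 4 SQUARING THE FLAT NETWORK

We want to know how much of a solution must change for one variable to take the value it has in a second solution. The square of the template lists the local ways in which two solutions can meet.

A *pair* is a triple $p=(A,b,a)$, where $A$ is a sort and $b,a$ are values of $A$. We write $\sigma(p)=b$ and $\tau(p)=a$, and omit the sort when it is clear. Let $V$ be the set of pairs. For a constraint $C$ with scope $(A_1,\dots,A_n)$ and relation $R$, put

$$C^2=\{((A_1,r_1,s_1),\dots,(A_n,r_n,s_n)) : r,s\in R\}.$$

The *square* $\mathcal T^2$ has the pairs as its variables, and imposes $R$ on every tuple in $C^2$, for every $C$. Both $\sigma$ and $\tau$ are solutions of $\mathcal T^2$.

**DEFINITION 4.1 (repair depth)** *Let $W_0(p)=\{\sigma(p)\}$. A value $c$ of the sort of $p$ belongs to $W_{j+1}(p)$ iff the following holds. For every constraint $C$ with relation $R$, every $(p_1,\dots,p_n)\in C^2$ and every $i$ with $p_i=p$, some $x\in R$ satisfies*

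$$x_i=c,\qquad x_l\in W_j(p_l)\quad\text{for all } l\ne i.$$

*The repair depth of the value $a$ of sort $A$ is*

$$\ell(A,a)=\sup\{j\ge0 : a\notin W_j(A,b,a)\text{ for some }b\}.$$

*For a variable $X$ of sort $A$ we also write $\ell(X,a)$.*

Since $\sigma$ is a solution, $W_0(p)\subseteq W_1(p)$. The rule is monotone, so the sets increase with $j$. They stabilize within $q|V|$ steps. Thus all depths, including the infinite ones, can be computed in time polynomial in the size of the tables of $\mathcal T$.

**Lemma 1 (repair)** *Let $y,z$ be solutions of a network of type $\mathcal T$ whose factor graph is a forest. Let $z_X=a$, and suppose that $\ell=\ell(X,a)$ is finite. Then some solution $y'$ has $y'_X=a$ and differs from $y$ only within distance $\ell$ of $X$.*

**Proof.** Associate with each variable $Y$ the pair $p(Y)=(y_Y,z_Y)$ of its sort. Root the tree of $X$ at $X$ and set $y'_X=a$, which lies in $W_{\ell+1}(p(X))$.

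Suppose that $Y$, at distance $j\le\ell$, has received a value in $W_{\ell+1-j}(p(Y))$, and let $f$ be a child function of $Y$. We give each other variable $Y'$ of $f$ a value in $W_{\ell-j}(p(Y'))$ so that $f$ is positive. If $f$ is strictly positive, the values of $y$ will do. Otherwise the pairs of its variables form a tuple of $C^2$ for the corresponding constraint $C$, and Definition 4.1 supplies the values. These choices do not conflict, because the graph is a forest.

A variable $Y$ at distance $\ell+1$ receives a value in $W_0(p(Y))=\{y_Y\}$. We can therefore keep $y$ on all remaining variables. □

**THEOREM 4.1** *Run IBP, in any schedule, on a network of type $\mathcal T$ with degree at most $\Delta$ and strength at most $\Lambda$. Consider a belief in $X$ of radius at most $t$, and a value $a$. Put*

$$h=\min(t,\ell(X,a)),\qquad \theta=\exp\bigl(-2(\Lambda+\ln q)(k\Delta)^h\bigr).$$

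*If DR-AC has removed $a$ then $Bel(X=a)=0$. Otherwise $Bel(X=a)\ge\theta$. In particular,*

$$Bel(X=a)<\theta\quad\Longrightarrow\quad P(X=a\mid e)=0 .$$

*The bound $Bel(X=a)\ge\theta$ for retained values also holds if IBP is run after replacing all zeros of each function $f$ by one number $\epsilon_f\ge0$ that does not exceed its smallest positive entry. Here $\theta$ and DR-AC still refer to the original network.*

**Proof.** By Proposition 1(a), a removed value has belief zero and posterior zero. It remains to prove the last assertion, which includes the case $\epsilon_f=0$.

Let $a$ be retained, and let $z$ be a solution of the unperturbed $\mathcal U$ with $z_X=a$. Let $B$ be the set of variables of $\mathcal U$ within distance $h$ of $X$. We map each assignment $y$ to an assignment $y'$ that has $y'_X=a$ and agrees with $y$ outside $B$.

If $h=t$, then $B$ contains every variable and we take $y'=z$. Otherwise, delete from the unperturbed $\mathcal U$ the functions that vanish at $y$. Both $y$ and $z$ solve the remaining forest, and Lemma 1 gives $y'$.

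Compare the perturbed weights of $y$ and $y'$. A function that originally vanished at $y$ has its minimum value there, so it does not decrease. Every other function takes one of its original positive entries at both $y$ and $y'$, and can change only if it meets $B$. Therefore $w(y)\le\exp(\Lambda|B|)\,w(y')$. By (1), applied to the perturbed $\mathcal U$,

$$1\le \exp\bigl((\Lambda+\ln q)|B|\bigr)\,Bel(X=a).$$

Since $|B|\le2(k\Delta)^h$, the bound follows. □

The argument also covers family tuples. If the node holds a function $f$, deleting the root copy of $f$ leaves one tree for each of its variables, and these trees can be repaired separately. So the belief in a retained tuple of $f$ is at least the product of the thresholds of its entries.

The depth also bounds the time at which a zero can appear. The general bound in [Dechter and Mateescu2003] grows with the number of constraints.

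**Corollary 1** *On the factor graph, if $Bel(X=a)$ is ever zero, then it is zero after $\ell(X,a)+1$ iterations.*

**Proof.** Let $\ell=\ell(X,a)$ be finite. The unwrapped networks $\mathcal U_t$ after $t$ iterations are nested. Suppose that $\mathcal U_{\ell+1}$ has a solution $z$ with $z_X=a$. Its restrictions show that the earlier beliefs are positive. For $t>\ell+1$, lift a solution of $\mathcal N$ to $\mathcal U_t$ and apply Lemma 1 inside $\mathcal U_{\ell+1}$. The functions outside $\mathcal U_{\ell+1}$ involve only variables at distance at least $\ell+1$, which are unchanged. So $a$ is retained after $t$ iterations. □

### 4.1 THE THRESHOLD IS SHARP

We next show that the depth gives the right exponent for every template and every value. Let $\kappa\ge1$ bound the number of positions in which one pair occurs in the constraints of $\mathcal T^2$. This number depends only on $\mathcal T$.

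**THEOREM 4.2** *Let $d\ge2$ and $g\ge2$ be integers. Put $\Delta=\kappa(d+1)+7$, and let $\Lambda\ge8\ln(2qk^2\Delta^2)$. There is a two-layer Bayesian network of type $\mathcal T$, with degree at most $\Delta$, strength at most $\Lambda$, and a factor graph of girth greater than $g$, that has the following property. For every sort $A$ and every value $a$ of $A$, some variable $X$ of sort $A$ satisfies*

$$P(X=a\mid e)\ge1-2q\exp(-\Lambda/8)>0.99,$$

*while Pearl's algorithm gives, for all $t\ge0$,*

$$Bel_t(X=a)\le\exp\Bigl(-\frac{\Lambda}{8}\,d^{\min(t,\ell(A,a))}\Bigr).$$

**Proof.** Put $\eta=\exp(-\Lambda/8)\le1/(2qk^2\Delta^2)$. Then

$$(1+2q\eta^2)^k\le1+2\eta,\qquad(1+2\eta)^\Delta\le2,\qquad2\eta^2\le\frac{\eta}{2kq},\qquad q\eta(k\Delta)^2\le\frac12.\tag{2}$$

We build a network in which IBP follows $\sigma$ while the posterior follows $\tau$.

*Construction.* Take $d+1$ copies of each constraint of $\mathcal T^2$. For each pair $p$, add three binary function symbols, called *couplings*, with scope $(p,p)$. Form the bipartite multigraph of variables and function symbols, with one edge for each position in a scope.

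Pass to a finite cover of girth greater than $g$. One standard construction takes vertices $(v,\xi)$, where $\xi$ is a vector modulo $2$ indexed by the edges, and flips the coordinate of an edge whenever that edge is crossed. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a cycle, so the girth at least doubles, and we can repeat the construction.

Each variable $Y$ of the cover lies over a pair $p(Y)$, from which it inherits a sort and values $\sigma_Y,\tau_Y$. Scopes now consist of distinct variables. The functions are as follows.

- A copy of a constraint is the indicator of its relation. We call these the *hard* functions.
- A coupling on $Y,Y'$ equals $1/\eta$ at $(\tau_Y,\tau_{Y'})$ and $1$ elsewhere.
- The prior of $Y$ is proportional to $1$ at $\sigma_Y$ and $\eta^2$ elsewhere.

Both $\sigma$ and $\tau$ are solutions. A variable has one prior, six couplings and at most $\kappa(d+1)$ hard functions. So the degree is at most $\Delta$, and the strength is $8\ln(1/\eta)=\Lambda$.

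*The posterior.* Fix a variable $X$. For a solution $y$ with $y_X\ne\tau_X$, let $S$ be the connected component of $X$ in the set $\{Y:y_Y\ne\tau_Y\}$. Obtain $y'$ by resetting $S$ to $\tau$. Then $y'$ agrees with $\tau$ on the whole scope of every function meeting $S$, so $y'$ is a solution.

At least $3|S|$ couplings meet $S$, and each increases by a factor $1/\eta$. Each prior in $S$ is multiplied by at least $\eta^2$. Hence $w(y)\le\eta^{|S|}w(y')$. By (1), a given $S$ occurs with probability at most $(q\eta)^{|S|}$. Summing over connected sets and using (2),

$$P(X\ne\tau_X\mid e)\le\sum_{s\ge1}(k\Delta)^{2(s-1)}(q\eta)^s\le2q\eta .\tag{3}$$

The last quantity is at most $(k\Delta)^{-2}\le1/400$.

*The beliefs.* A *product at $Y$* is the prior of $Y$ times the current messages from all its children, or from all but one. These products are the belief at $Y$ and the messages that $Y$ sends next. Scale every prior, message and product to equal $1$ at its $\sigma$ value. This is possible because $\sigma$ is a solution. We claim that after $t$ iterations every product $\pi$ at every variable $Y$ satisfies

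$$\pi(c)\le2\eta^2\qquad\text{for } c\ne\sigma_Y,\tag{4}$$

$$\pi(c)\le\frac{\eta^{d^j}}{2kq}\qquad\text{for } 0\le j\le t\text{ and } c\notin W_j(p(Y)).\tag{5}$$

By (2), the case $j=0$ of (5) always follows from (4). For $t=0$ the products are the priors, so the claim holds.

Assume the claim for $t$. In iteration $t+1$, every message sent by a root has total mass between $1$ and $1+2q\eta^2$. Before scaling, the message from a hard function to $Y$ is at least $1$ at $\sigma_Y$, and at most $(1+2q\eta^2)^k\le1+2\eta$ everywhere.

The two variables of a coupling lie over the same pair. If it receives $\pi$ from its other variable, it sends to $Y$ the message

$$c\longmapsto\sum_{c'}\pi(c')+(1/\eta-1)\,\pi(\tau_Y)\,\mathbf 1[c=\tau_Y].$$

After scaling, this is at most $1$ if $\tau_Y=\sigma_Y$, and at most $1+2\eta$ otherwise, by (4). So every new product at $c\ne\sigma_Y$ is at most $\eta^2(1+2\eta)^\Delta\le2\eta^2$. This proves (4) for $t+1$.

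Now let $j\le t$ and $c\notin W_{j+1}(p(Y))$, so that $c\ne\sigma_Y$. Some position of a constraint of $\mathcal T^2$ witnesses the failure of Definition 4.1. Its copies give $d+1$ hard functions at $Y$. In each of them, every allowed tuple with $c$ at $Y$ gives some other variable $Y'$ a value outside $W_j(p(Y'))$. Summing over the choice of $Y'$ and of that value, the message at $c$ is at most

$$kq\cdot\frac{\eta^{d^j}}{2kq}\cdot(1+2q\eta^2)^k\le\eta^{d^j}.$$

A product at $Y$ contains at least $d$ of these messages. Therefore

$$\pi(c)\le\eta^2(1+2\eta)^\Delta\,\eta^{d^{j+1}}\le\frac{\eta^{d^{j+1}}}{2kq},$$

which completes the induction.

Finally, fix $A$ and $a$. The sets $W_j$ increase and the domain is finite, so a single $b$ satisfies $a\notin W_j(A,b,a)$ for all finite $j\le\ell(A,a)$. Take any $X$ lying over $(A,b,a)$. Then (3) bounds its posterior, and (5) with $j=\min(t,\ell(A,a))$ bounds its belief. □

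Call a threshold *sound* for a class of networks if every belief below it corresponds to a zero posterior. Take $\Delta$ and $\Lambda$ as in Theorem 4.2, and put $h=\min(t,\ell(A,a))$. The largest sound threshold $\theta^*$ for beliefs in $a$ of radius at most $t$ satisfies

$$\frac{\Lambda}{8}\Bigl(\frac{\Delta-7}{\kappa}-1\Bigr)^{h}\;\le\;\ln\frac1{\theta^*}\;\le\;2(\Lambda+\ln q)(k\Delta)^h .$$

The same bounds hold if we ask only that a belief below the threshold imply a posterior of at most $0.99$.

**Corollary 2 (zeros in the limit)** *For a value $a$ of a sort $A$, the following are equivalent, and can be tested in polynomial time.*

1. *The depth $\ell(A,a)$ is finite.*
2. *In every run of IBP on a network of type $\mathcal T$, and for every $X$ of sort $A$, $\liminf Bel(X=a)=0$ implies $P(X=a\mid e)=0$.*

*When they fail, a belief in $a$ can tend to zero doubly exponentially while its posterior is arbitrarily close to one.*

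**Proof.** For finite depth, Theorem 4.1 gives a positive threshold independent of $t$. For infinite depth, apply Theorem 4.2 with $\Lambda$ large. □

### 4.2 SMALL BELIEFS UNDER NOISE, FOR IJGP

When all depths are finite we can allow arbitrary clusters and arbitrary small entries. The unwrapped network may now have cycles, so we need a replacement for Lemma 1. The next lemma follows the dismantling method of [Larose et al.2007, Briceño et al.2019]. We include a proof because our hypothesis is stated through the sets $W_j$.

**Lemma 2 (gluing)** *Suppose that all depths of $\mathcal T$ are finite. There is an integer $1\le m\le3|V|$ with the following property. Let $y,z$ be any assignments of a network of type $\mathcal T$, and let $Q$ be a set of variables. Then some assignment $y'$ equals $z$ on $Q$, equals $y$ at distance at least $m$ from $Q$, and makes positive every function that is positive at both $y$ and $z$.*

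**Proof.** All maps in this proof respect sorts. Call two maps $V\to V$ *linked* if, for every tuple in any $C^2$, applying either map independently at each position always gives a tuple in $C^2$. For maps from pairs to values, use the same definition with the result required to lie in the relation of $C$. A map $V\to V$ is *preserving* if it is linked to itself. Linked maps stay linked when composed on the right with a preserving map, or on the left with $\sigma$ or $\tau$.

Let $p,p'\in K\subseteq V$ have the same sort. Say that $p'$ *dominates* $p$ in $K$ if replacing any one occurrence of $p$ by $p'$, in a tuple of any $C^2$ with all entries in $K$, gives a tuple in $C^2$.

Start from $K=V$ and the identity map $\phi_0$. While some $p$ is dominated by a different $p'$, delete $p$ from $K$, and let $\phi_{j+1}$ be $\phi_j$ followed by $p\mapsto p'$. Replacing occurrences one at a time shows that $\phi_j$ and $\phi_{j+1}$ are linked. The process stops after $J\le|V|$ steps. The final map $\phi=\phi_J$ is preserving, takes values in $K$, and fixes $K$.

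We claim that

$$p=(b,a)\in K,\quad c\in W_j(p)\quad\Longrightarrow\quad\phi(c,a)=p.\tag{6}$$

For $j=0$ we have $c=b$, and this is clear. Assume (6) for $j$ and let $c\in W_{j+1}(p)$. Consider any $(p_1,\dots,p_n)\in C^2$ with entries in $K$ and $p_i=p$. Take $x$ as in Definition 4.1. The tuple with entries $(x_l,\tau(p_l))$ lies in $C^2$, and so does its image under $\phi$. That image has $\phi(c,a)$ in position $i$, and by induction it has $p_l$ in every other position $l$. Thus $\phi(c,a)$ dominates $p$. Since the process has stopped, $\phi(c,a)=p$.

All depths are finite, so (6) applies with $c=a$. Let $\delta(b,a)=(a,a)$, which is a preserving map. We obtain $\phi=\phi\delta\phi$, and clearly $\sigma\delta=\tau$. The first identity also shows that $J\ge1$. Consider the sequence

$$\sigma=\sigma\phi_0,\ \dots,\ \sigma\phi_J=\sigma\phi_J\delta\phi,\ \dots,\ \sigma\phi_0\delta\phi=\tau\phi_J,\ \dots,\ \tau\phi_0=\tau .$$

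It consists of maps $F_0=\sigma,\dots,F_m=\tau$, with $m=3J$, in which consecutive maps are linked. Set

$$y'_Y=F_{\max(0,\;m-\mathrm{dist}(Y,Q))}(y_Y,z_Y).$$

The indices used within one scope differ by at most one, so $y'$ has the required properties. □

Scale every function of $\mathcal N$ to have maximum $1$. An *$\epsilon$-perturbation* of $\mathcal N$ replaces each zero entry by an arbitrary number in $[0,\epsilon]$. In applications we are given the perturbed network and obtain $\mathcal N$ by rounding its tiny entries to zero. As always, $\mathcal N$ must have a solution.

**THEOREM 4.3** *Suppose that all depths of $\mathcal T$ are finite. Let $\mathcal N$ have type $\mathcal T$, degree at most $\Delta$ and strength at most $\Lambda$. With $m$ from Lemma 2, put*

$$M=2k(k\Delta)^m,\qquad\Gamma=\exp\bigl((\Lambda+\ln q)M\bigr).$$

*Let $0\le\epsilon\le1/(2\Gamma M^2\Delta^2)$. Run IJGP on an $\epsilon$-perturbation of $\mathcal N$, with posterior $P_\epsilon$, using any arc-minimal join-graph and any schedule. Run DR-AC on the flat network of $\mathcal N$. At every step, every tuple $x$ over at most $k$ variables of a node satisfies:*

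1. *if DR-AC retains $x$, then $Bel(x)\ge1/(2\Gamma)$;*
2. *otherwise both $Bel(x)$ and $P_\epsilon(x)$ are at most $2M\Delta\Gamma\epsilon$.*

*In particular, $Bel(x)<1/(2\Gamma)$ implies $P_\epsilon(x)\le2M\Delta\Gamma\epsilon$.*

**Proof.** We show, for every network and perturbation satisfying the hypotheses, that

$$P_\epsilon(x)\ge\frac1{2\Gamma}\ \text{ if $x$ extends to a solution},\qquad P_\epsilon(x)\le2M\Delta\Gamma\epsilon\ \text{ otherwise}.\tag{7}$$

Here solutions are those of the unperturbed network, and weights are perturbed. An assignment *violates* a function if the unperturbed function vanishes there. Note that at most $M$ variables lie within distance $m$ of a set of at most $k$ variables.

*Violations are rare.* Call two functions *near* if their scopes are within distance $m$. A function is near at most $M\Delta$ functions. Fix a solution $z$ and a function $f$. For an assignment $y$ violating $f$, let $S$ be the component of $f$ among the violated functions, under nearness. Let $Q$ be the union of the scopes in $S$, and let $B$ be the set of variables within distance $m$ of $Q$. Then $|B|\le M|S|$, and every violated function meeting $B$ belongs to $S$.

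Apply Lemma 2 to $y,z,Q$. The result $y'$ agrees with $y$ outside $B$ and violates no function meeting $B$. The product of those functions is at least $\exp(-\Lambda|B|)$ at $y'$ and at most $\epsilon^{|S|}$ at $y$. By (1), a given $S$ occurs with probability at most $(\Gamma\epsilon)^{|S|}$. Hence

$$P_\epsilon(f\text{ is violated})\le\sum_{s\ge1}(M\Delta)^{2(s-1)}(\Gamma\epsilon)^s\le2\Gamma\epsilon .$$

*Proof of (7).* Now let $Q$ be the scope of $x$, and let $B$ be the set of variables within distance $m$ of $Q$. Let $E$ be the event that no function meeting $B$ is violated. Then $1-P_\epsilon(E)\le2M\Delta\Gamma\epsilon\le1/2$.

Suppose that $x$ extends to a solution $z$. Lemma 2 maps each $y\in E$ to an assignment $y'\in E$ that extends $x$ and agrees with $y$ outside $B$. Since $w(y)\le\exp(\Lambda M)w(y')$, inequality (1) gives $1/2\le\Gamma P_\epsilon(x)$.

Conversely, suppose that some $y\in E$ extends $x$. Take any solution $z$ and apply Lemma 2 with the roles of $y$ and $z$ exchanged. The result extends $x$. It violates no function meeting $B$, because neither $y$ nor $z$ does, and it equals $z$ on all other scopes. So it is a solution. Thus, if $x$ extends to no solution, then $P_\epsilon(x)\le1-P_\epsilon(E)$. This proves (7).

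*The beliefs.* The unwrapped network of the perturbation is an $\epsilon$-perturbation of $\mathcal U$. By Proposition 1, we may apply (7) to it, which gives both bounds on $Bel(x)$. A removed tuple extends to no solution of $\mathcal N$, so (7) applied to $\mathcal N$ gives the bound on $P_\epsilon(x)$. □

The constants do not depend on the number of variables, the cluster size or the number of iterations. For $\epsilon<1/(4M\Delta\Gamma^2)$ the two ranges of beliefs are disjoint, so thresholding IJGP reproduces the trace of DR-AC exactly. The hypothesis on $\mathcal T$ cannot be weakened. If some depth is infinite, the network of Theorem 4.2 admits no positive threshold independent of time, even for $\epsilon=0$.

### 4.3 THE RELIABILITY OF SMALL BELIEFS

#### 4.3.1 Cases of infinite depth

**Implications.** Take one Boolean sort and the relation $\{00,01,11\}$. For $p=(0,1)$, the tuples $00$ and $11$ put $(p,p)$ in the square. Its first position shows that $1\in W_{j+1}(p)$ requires $1\in W_j(p)$. Thus the value $1$ has infinite depth, and by symmetry so does $0$.

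This relation is Horn, Max-closed and implicational. Arc-consistency misses no zero value on it, since both constant assignments are solutions. So ease for arc-consistency does not, in the worst case, make small beliefs reliable.

**Parity checks.** Take one sort and a relation that uses every value and in which each coordinate is determined by the others. Induction gives $W_j(p)=\{\sigma(p)\}$ for all $j$, so every depth is infinite. This covers parity checks, and also the relation $\{12,21,33\}$ behind the finite precision example of [Dechter and Mateescu2003]. A guarantee for small beliefs in coding networks must therefore use more than the type of the constraints, for example the distribution of the evidence.

#### 4.3.2 Cases of finite depth

**Noisy-OR networks.** Take one Boolean sort and the clauses $X_1\vee\dots\vee X_n$ for $1\le n\le k$. Changing a value to $1$ never violates a clause, so $1\in W_1(p)$ for every $p$. It follows that $0\in W_2(b,0)$ for each $b$, because the other variables of a clause can be set to $1$. The tuples $10$ and $01$ show that $0\notin W_1(1,0)$. The values $1$ and $0$ therefore have depths $0$ and $1$.

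This is the type of a two-layer noisy-OR network with observed findings, no leak, and priors and link probabilities strictly between $0$ and $1$. A small leak is a perturbation of the kind covered by Theorem 4.3.

**Layered implications.** Take Boolean sorts $A_0,\dots,A_n$ and the constraints $A_i\le A_{i+1}$. Then $1\in W_1(A_n,0,1)$. For $i<n$, we have $1\in W_{j+1}(A_i,0,1)$ iff $1\in W_j(A_{i+1},0,1)$. Hence $\ell(A_i,1)=n-i$, and symmetrically $\ell(A_i,0)=i$. So every finite depth occurs. Networks of this type may have arbitrarily many loops, and their zeros in the limit are nevertheless sound.

## 5 CONCLUSIONS

Arc-consistency determines which beliefs are zero, and the repair depth determines how small the other beliefs can be. At finite depth they stay above a threshold independent of time and network size. At infinite depth, the belief in an almost certain value can vanish doubly exponentially. When all depths are finite, the agreement between IJGP and arc-consistency is stable under noise.

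The sharpness results concern the class of networks of a given type. A particular network, such as a poly-tree, may behave well despite infinite depth. Also, the counterexample is built for Pearl's algorithm, and we have not determined whether larger clusters can improve the exponent.
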